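# The universal relation between Green's functions of $A+UBU^*$, to all orders in the local number of levels

Claude

*Autonomous unpublished manuscript*

**Abstract.** Let $H=A+UBU^*$, where $A$ and $B$ are arbitrary fixed hermitian $N\times N$ matrices and $U$ is a Haar unitary. Let $G$ be the Green's function of the free convolution of their spectra, and let $\omega_A,\omega_B$ be its subordination functions. We prove that for every $N$ and all non-real $z,w$ the connected two-point function satisfies

$$N^2G_c(z,w)=\partial_z\partial_w\log\frac{(\omega_A(z)-\omega_A(w))(\omega_B(z)-\omega_B(w))}{(z-w)(G(z)-G(w))}+O\Big(\frac1{M^2\,|\mathrm{Im}\,z\ \mathrm{Im}\,w|}\Big)$$

with an absolute constant. Here $M$ is the smaller of the values of $N|\mathrm{Im}\,z\ \mathrm{Im}\,G(z)|$ at the two points. More generally, the $1/N$ expansion of every connected Green's function is an asymptotic expansion in $1/M$, with constants depending only on the order and the number of points. If $A$ and $B$ are drawn independently from one-matrix ensembles with arbitrary potentials, the two-point relation holds with two further explicit terms and with $M$ in place of $M^2$.

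## 1 Introduction

A disordered Hamiltonian is often modelled by a sum of two large matrices with unrelated eigenvectors. Brézin and Zee [1] proposed that its level correlations are tied to its density of levels by a relation that is the same for every ensemble. Their argument sums planar diagrams, and so takes $N$ to infinity first. We ask how accurate the relation is at finite $N$, and how near the real axis it may be used.

We begin with definitions. Let $H=A+UBU^*$, with $A,B$ hermitian and $U$ Haar distributed on $U(N)$. Write $W_n(z_1,\dots,z_n)$ for the joint cumulant of the traces $\mathrm{Tr}(z_i-H)^{-1}$, so that $W_2=N^2G_c$.

Let $\mu_A,\mu_B$ be probability measures on the line, with Green's functions $G_A(z)=\int(z-x)^{-1}d\mu_A(x)$ and $G_B(z)$. Let $G$ be the Green's function of their free convolution. The subordination theorem [2] gives analytic self-maps $\omega_A,\omega_B$ of the upper half plane, with imaginary parts at least $\mathrm{Im}\,z$, such that

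$$G=G_A(\omega_A)=G_B(\omega_B),\qquad F:=1/G=\omega_A+\omega_B-z. \tag{1}$$

We extend them to the lower half plane by reflection. With $\Delta f=f(z)-f(w)$, the relation of [1] says that $W_2$ equals $\Lambda[G]=\partial_z\partial_w\log(\Delta G/\Delta z)$, up to terms regarded there as irrelevant.

These terms cannot be dropped in general, since $W_2=0$ when $A$ is fixed and $B=0$. Collins, Mingo, Śniady and Speicher [3] identified them with the second order $R$-transform. For fixed spectra the limit of $W_2$ is [3, 4]

$$W_{0,2}(z,w)=\partial_z\partial_w\log\frac{\Delta\omega_A\,\Delta\omega_B}{\Delta z\,\Delta F}=\Lambda[G]-\sum_{D=A,B}\omega_D'(z)\omega_D'(w)\,\Lambda[G_D](\omega_D(z),\omega_D(w)). \tag{2}$$

Later work has followed two lines. The first concerns higher orders. For fixed spectral distributions, the Laurent coefficients of $W_n$ at infinity have expansions [3, 5]

$$W_n\sim\sum_{g\ge0}N^{2-2g-n}W_{g,n},\qquad W_{0,1}=G, \tag{3}$$

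where the formal series $W_{g,n}$ depend only on $\mu_A,\mu_B$. Borot, Charbonnier, Garcia-Failde, Leid and Shadrin [6] found the functional relations that determine them all. Expansions for polynomial and smooth statistics of unitary matrices are proved in [7, 8, 9].

The second line concerns short distances. Under regularity assumptions, Bao, Erdős and Schnelli [10] proved local laws in the bulk and at square root edges. Bao, Schnelli and Xu [11] obtained Gaussian fluctuations with covariance (2) in the regular bulk, on scales above $N^{-1+c}$. They point out that their method reaches only the scale $N^{-2/5}$ at an edge, and leave the remaining scales open.

We join the two lines, and dispense with the regularity assumptions. Put

$$\eta=|\mathrm{Im}\,z|,\qquad M(z)=N\eta\,|\mathrm{Im}\,G(z)|.$$

The number $M(z)\le N$ is the predicted value of $\sum_i\eta^2/|z-\lambda_i(H)|^2$, a smoothed count of the levels within $\eta$ of $\mathrm{Re}\,z$. When there are several points, $M$ denotes the least of their values.

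**Theorem 1.** *Let $A,B$ be any fixed hermitian matrices, with eigenvalue distributions $\mu_A,\mu_B$. The series $W_{g,n}$ converge near infinity and continue analytically to $(\mathbb C\setminus\mathbb R)^n$. For $n\ge1$ and $g\ge0$ with $2g+n\ge2$, and all non-real $z_1,\dots,z_n$,*

$$\Big|W_n-\sum_{h<g}N^{2-2h-n}W_{h,n}\Big|\le\frac{C_{g,n}}{\eta_1\cdots\eta_n}\,M^{2-2g-n}. \tag{4}$$

*Moreover $\xi(z)=\mathrm{Tr}(z-H)^{-1}-NG(z)$ satisfies $\|\eta\,\xi(z)\|_{L^p}\le C_p$ for all $p<\infty$. The constants depend only on their subscripts.*

No logarithm of $N$ and no norm of $A$ or $B$ appears. The same estimate covers the bulk, edges, cusps and atoms.

**Theorem 2.** *Let $A,B,U$ be independent. Suppose that each of $A,B$ is either fixed or has density proportional to $e^{-N\mathrm{Tr}V}$, with its own real measurable potential satisfying $\int(1+x^2)^Ne^{-NV}dx<\infty$. Let $\mu_A,\mu_B$ be their mean eigenvalue distributions and $W_2^A,W_2^B$ their own two-point functions. Define $W_{0,2}$ by (2). Then $|W_1(z)-NG(z)|\le C/(\eta M(z))$, and*

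$$\Big|W_2(z,w)-W_{0,2}(z,w)-\sum_{D=A,B}\omega_D'(z)\omega_D'(w)\,W_2^D(\omega_D(z),\omega_D(w))\Big|\le\frac{C}{M\,|\mathrm{Im}\,z\ \mathrm{Im}\,w|}, \tag{5}$$

*where $C$ is absolute.*

This is the setting of general potentials considered in [1]. By (2), it says that the departure of $W_2$ from $\Lambda[G]$ is inherited from the two summands, up to the stated error.

Several of our tools are borrowed. The factorization in Section 2 is Haagerup's [12]; see [13] for matrix coefficients. The flow on $U(N)$ is the matrix form of Voiculescu's liberation process [14]. Following resolvents along characteristics is the method of [15], used for products of resolvents in [16]. The first step of Section 7 is in the spirit of Breuer and Duits [17].

Such flows normally lose a logarithm, because every scale contributes a fluctuation of order one. We avoid this loss by treating all products of resolvents together. Their limiting covariances are Taylor coefficients of a log-determinant whose imaginary part is bounded.

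## 2 Wheels

Until Section 7 the matrices $A,B$ are fixed. We write $\langle\cdot\rangle=N^{-1}\mathrm{Tr}$, applied to each block of a block matrix, and $\mathrm{tr}$ for the trace over block indices. We set $\|Z\|_2^2=\mathrm{tr}\langle Z^*Z\rangle$. In the *free model*, $A$ and $UBU^*$ are replaced by free operators with the same distributions, and the trace is written $\langle\cdot\rangle_0$.

Take $\mathrm{Im}\,z>0$, and put $a=\mathrm{Im}\,\omega_A$, $b=\mathrm{Im}\,\omega_B$ and

$$\nu=1-\Big(1-\frac\eta a\Big)\Big(1-\frac\eta b\Big)\in(0,1],\qquad r=\frac{|F|}{\sqrt{ab}}\ge1.$$

Then $M(z)=N\nu/r^2$. Define

$$X=\sqrt{\frac ab}\Big(1-\frac F{\omega_A-A}\Big),\qquad Y=\sqrt{\frac ba}\Big(1-\frac F{\omega_B-UBU^*}\Big).$$

At $\bar z$ we use the adjoints, with the same $a,b,\nu,r$. By (1), $\langle X\rangle=\langle Y\rangle=0$ and

$$F\cdot(z-H)=(\omega_A-A)(1-XY)(\omega_B-UBU^*). \tag{6}$$

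Hence $1-XY$ is invertible, and $\xi(z)=\partial_z\mathrm{Tr}\log(1-XY)$. Partial fractions give

$$\Gamma(z,w):=\langle X(z)X(w)\rangle\langle Y(z)Y(w)\rangle=1-\frac{\Delta z\,\Delta F}{\Delta\omega_A\,\Delta\omega_B}.$$

Thus $W_{0,2}=-\partial_z\partial_w\log(1-\Gamma)$, which is a sum of wheel diagrams like that of [1].

Taking imaginary parts of the resolvents in the definitions of $X$ and $Y$ gives

$$X^*X=1-\frac\eta b+\mathrm{Re}(\alpha X),\qquad Y^*Y=1-\frac\eta a+\mathrm{Re}(\alpha'Y), \tag{7}$$

where $\alpha=(2a-i\bar F)/\sqrt{ab}$ and $\alpha'=(2b-i\bar F)/\sqrt{ab}$. Note that $|\alpha|,|\alpha'|\le r$ and $\bar\alpha+\alpha'=2\eta/\sqrt{ab}$. It follows that

$$\|X\|,\|Y\|\le2r,\qquad \|X\|_2^2=1-\eta/b,\qquad\|Y\|_2^2=1-\eta/a,\qquad|\Gamma|<1.$$

For $0\le\sigma\le1$ set

$$\mathcal X=\begin{pmatrix}0&X\\Y&0\end{pmatrix},\qquad\mathcal D=\mathcal X(1-\sigma\mathcal X)^{-1},\qquad\tau=1-\sigma,\qquad\kappa=\tau+\nu.$$

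At $\sigma=1$, (6) gives $F\cdot(z-H)^{-1}=1+\mathcal D_{11}+\mathcal D_{22}-\sqrt{b/a}\,\mathcal D_{12}-\sqrt{a/b}\,\mathcal D_{21}$. Therefore

$$\eta|\xi(z)|\le\frac\nu r\sum_{i,j}|\mathrm{Tr}\,\mathcal D_{ij}|. \tag{8}$$

**Lemma 1.** *For every $U$ and $\sigma<1$, $\|\mathcal D\|\le Cr/\tau$. In the free model, for $\sigma\le1$,*

$$\|\mathcal D\|\le Cr/\kappa,\qquad\|\mathcal D\|_2^2\le8/\kappa,\qquad\langle\mathcal D\rangle_0=0.$$

*Proof.* For $\mathbf u=(u,u')$ and $\mathbf p=(p,p')$, the equation $\mathbf u=\mathcal D\mathbf p$ reads $u=X(\sigma u'+p')$, $u'=Y(\sigma u+p)$. Compute $|u|^2$ and $|u'|^2$ from (7) and add. Using the value of $\bar\alpha+\alpha'$ and $\sigma^2\le\sigma$, we find

$$\tau|\mathbf u|^2+\sigma\Big(\frac\eta a|u|^2+\frac\eta b|u'|^2-\frac{2\eta}{\sqrt{ab}}|u^*u'|\Big)\le Cr|\mathbf u||\mathbf p|+|\mathbf p|^2. \tag{9}$$

The parenthesis is nonnegative. This proves invertibility of $1-\sigma\mathcal X$ and the first bound.

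In the free model, let $P_A$ project onto the reduced words beginning with a centered function of $A$, and define $P_B$ likewise. Then $P_AP_B=0$, and $(1-P_A)X=(1-P_A)XP_A$ has norm $\|X\|_2$. So $u_-=(1-P_A)u$ and $u'_-=(1-P_B)u'$ satisfy

$$|u_-|\le\|X\|_2(\sigma|u'_-|+|p'|),\qquad|u'_-|\le\|Y\|_2(\sigma|u_-|+|p|).$$

Both are therefore at most $C|\mathbf p|/\kappa$, and $|u^*u'|\le C|\mathbf u||\mathbf p|/\kappa$. The two identities (7), used separately, now give

$$\big||u|^2-|u'|^2\big|\le Cr|\mathbf u||\mathbf p|/\kappa+|\mathbf p|^2.$$

Since $\max(\eta/a,\eta/b)\le\nu\le\eta/a+\eta/b$, (9) yields $\kappa|\mathbf u|^2\le Cr|\mathbf u||\mathbf p|+C|\mathbf p|^2$. This bounds $\|\mathcal D\|$, and invertibility follows by continuity from $\sigma=0$.

Finally, the terms of $\sum_m\sigma^m\mathcal X^{m+1}$ are centered and orthogonal. Their squared norms add up to at most $4/(1-\sigma^4(1-\nu))\le8/\kappa$. ∎

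## 3 Some formalism

Fix a finite set of non-real points $z_j$, closed under conjugation. Constants may depend on the number of points. Enlarge each $r_j$ to $\sqrt{N\nu_j/M}$; Lemma 1 remains true.

Let $U_t$, $t\le0$, be stationary Brownian motion on $U(N)$:

$$dU=i\,d\mathcal B\,U-\tfrac12U\,dt,\qquad d\mathcal B\,Z\,d\mathcal B=\langle Z\rangle\,dt.$$

At time $t$ we use $U_t$ and $\sigma_t=e^{t/2}$. For a parameter $0<\varepsilon\le1$ put

$$\lambda_j=\tau+\varepsilon\nu_j,\qquad\rho_j=r_j/\lambda_j.$$

A *letter* is a block of some $\mathcal D(z_j)/\rho_j$. The adjoint of a letter is a letter at the conjugate point. For a word $v$ with $|v|\ge1$ letters, set

$$x_v(t)=N(\langle v\rangle-\langle v\rangle_0).$$

To generate words, let $\mathcal X$ now denote a direct sum of $k$ of the matrices $\mathcal X(z_j)$, with repetitions allowed. Let $\mathcal D,r,\lambda,\rho$ be the corresponding direct sums, and $J=\bigoplus\mathrm{diag}(1,-1)$. A numerical $2k\times2k$ matrix $S$ has an even part $S^e$, commuting with $J$, and an odd part $S^o$, anticommuting with it. Write

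$$\mathcal D[S]=\mathcal X(1-S\mathcal X)^{-1},\qquad\text{so that}\qquad\mathcal D[\sigma+\Theta]=\mathcal D(1-\Theta\mathcal D)^{-1}.$$

Given an odd $\Omega$ and an even $Q$, define

$$\gamma=\langle\mathcal D[\Omega]\rangle,\qquad\mathring{\mathcal X}=\mathcal D[\Omega]-\gamma,\qquad S=\Omega+(1+Q\gamma)^{-1}Q.$$

The matrix $\mathring{\mathcal X}$ is odd. Its two parts consist of centered functions of $A$ and of $UBU^*$ respectively. The matrix $\gamma$ is deterministic and is the same in the free model. With $\mathring{\mathcal D}=\mathring{\mathcal X}(1-Q\mathring{\mathcal X})^{-1}$, direct multiplication gives

$$1-S\mathcal X=(1+Q\gamma)^{-1}(1-Q\mathring{\mathcal X})(1-\Omega\mathcal X), \tag{10}$$

$$\mathcal D[S]=\gamma+\gamma Q\gamma+(1+\gamma Q)\mathring{\mathcal D}(1+Q\gamma), \tag{11}$$

$$S^e=(1-Q\gamma Q\gamma)^{-1}Q,\qquad(1+Q\gam)^{-1}JQ(1+\gamma Q)^{-1}=JS^e. \tag{12}$$

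Fix $t$. For $s\le t$ put $\theta=\sigma_s/\sigma_t$, and let $S_s$ be $S$ with $Q$ replaced by $\theta Q$. The curves $S_s$ will be our characteristics. Write $\|\Theta\|_{(s)}=\|\rho^{1/2}\Theta\rho^{1/2}\|$, with $\rho$ taken at time $s$.

**Lemma 2.** *There are absolute constants $\delta,C$ and holomorphic functions $\Omega(\Theta),Q(\Theta)$ on $\|\Theta\|_{(t)}<2\delta$, equal to $0$ and $\sigma_t$ at $\Theta=0$, such that $S_t=\sigma_t+\Theta$ and, for all $s\le t$,*

$$\|S_s-\sigma_s\|_{(s)}\le C\|\Theta\|_{(t)},\qquad\|S_s^e-\sigma_s\|_{(s)}\le C\theta\|\Theta\|_{(t)}. \tag{13}$$

*Proof.* The derivative of $S$ at $(0,\sigma_t)$ is $\dot Q+\dot\Omega-\sigma_t^2\langle\mathcal X\dot\Omega\mathcal X\rangle$. The square of the map $\dot\Omega\mapsto\langle\mathcal X\dot\Omega\mathcal X\rangle$ has eigenvalues $\Gamma(z_i,z_j)$, of modulus less than one. So $\Omega$ and $Q$ exist near $\Theta=0$.

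There, freeness gives $\langle\mathring{\mathcal D}\rangle_0=0$, first for small $\theta$ by expansion and then for $\theta\le1$ by analyticity. Put $\mathsf m=\langle\mathcal D[S]\rangle_0$, with $S=\sigma_t+\Theta$. By (11) and (12),

$$\gamma=\mathsf m^o,\qquad Q=S^e(1+\mathsf m^eS^e)^{-1},\qquad\Omega=S-(1+Q\gamma)^{-1}Q. \tag{14}$$

The norm $|Z|_r=\|r^{1/2}Zr^{1/2}\|$ is submultiplicative, and $|\Theta|_r\le2\|\Theta\|_{(t)}$. We have $\mathsf m=\langle\mathcal D(1-\Theta\mathcal D)^{-1}\Theta\mathcal D\rangle_0$. For small $\delta$, Cauchy–Schwarz and Lemma 1 give

$$|\mathsf m|_r\le2\|\Theta\|_{(t)}\max_j\lambda_j\|\mathcal D(z_j)\|_2^2\le16\|\Theta\|_{(t)}.$$

Thus (14) continues $\gamma,Q,\Omega$ to the whole ball, with

$$|\gamma|_r+|Q-\sigma_t|_r+|\Omega|_r\le C\|\Theta\|_{(t)}.$$

In particular $1-\Omega\mathcal X$ stays invertible, and the defining identities persist.

Next, $\partial_\theta S_s=(1+\theta Q\gamma)^{-2}Q$. Hence $|S_s-\sigma_s-\Theta|_r\le C(1-\theta)\|\Theta\|_{(t)}$. Since $1-\theta\le\lambda_j(s)$ and $\rho_j$ increases with time, the first bound in (13) follows. It implies the second when $\theta\ge1/2$. When $\theta\le1/2$, use (12) and $\rho_j(s)\le2r_j$. ∎

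We take $\delta$ so small that $\mathcal D[S_s]$ exists in the free model throughout the ball.

## 4 Some exact relationships

Our *variables* are the $x_v$, of length $|v|$, together with the differences

$$\mathrm{Tr}\log(1-\sigma\mathcal X(z_i))-\mathrm{Tr}\log(1-\sigma\mathcal X(z_j)),\qquad|z_i-z_j|\le\eta_j/2. \tag{15}$$

The logarithms are continued from $\sigma=0$, and we assign these differences length one. At $t=0$, (15) equals $\int_{z_j}^{z_i}\xi(z)\,dz$.

For $s\le t$ put $\ell_j=\sigma_s\rho_j(s)+\theta$. If $|v|\ge2$, let $\ell(v)$ be the largest product $\ell_i\ell_j$ over the points of two letters in distinct positions of $v$. For a single letter at $z_j$, let $\ell(v)=\ell_j^2$.

**Lemma 3.** *For each $t$ and each variable $x$ of length $k$ there is a process $\Phi_s$, $s\le t$, with $\Phi_{-\infty}=0$ and $\Phi_t=x(t)$, having the following properties.*

*(a) $\Phi_s$ is a linear combination of variables at time $s$, of length at most $k$, with coefficients bounded by $C^k$.*

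*(b) Its drift is $N^{-1}\sum q_{v,v'}x_vx_{v'}$, where $|v|\ge|v'|$, $|v|+|v'|\le k+2$ and $|q_{v,v'}|\le C^k\ell(v)$.*

*(c) Let $\Phi'$ be another such process, for the same $t$ and length $k'$, or the complex conjugate of one. Then*

$$d[\Phi,\Phi']=\Big(\beta(s)+N^{-1}\sum q_vx_v\Big)ds,$$

*where $2\le|v|\le k+k'+2$ and $|q_v|\le C^{k+k'}\ell(v)$. The integral of $\beta$ over any interval has modulus at most $C^{k+k'}$.*

*All coefficients, including $\beta$, are deterministic and independent of $N$ for given $\mu_A,\mu_B$. They depend on $\varepsilon$ only through the normalization of the letters.*

*Proof.* Let the $p$-th letter of a word of length $k$ be the block $(\alpha_p,\alpha'_p)$ at the point $z_{j_p}$. Take one summand of $\mathcal X$ for each letter. Let $P$ have ones in the positions $((p,\alpha'_p),(p+1,\alpha_{p+1}))$, cyclically, and zeros elsewhere. Put

$$\Theta=\zeta\,\rho(t)^{-1/2}P\rho(t)^{-1/2}.$$

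The coefficient of $\zeta^k$ in $-\mathrm{Tr}\log(1-\Theta\mathcal D)$ is the trace of the word. Changing $\varepsilon$ only rescales $\zeta$ and conjugates by a matrix that is scalar on each summand. Define

$$L_s=\mathrm{Tr}\log(1-\theta Q\mathring{\mathcal X}),\qquad\Phi_s=-[\zeta^k]L_s.$$

In the free model $L_s=0$, and the other two factors in (10) have the same determinants in both models. Therefore, with $\Theta_s=S_s-\sigma_s$,

$$\Phi_s=[\zeta^k]\sum_{m\le k}\frac Nm\,\mathrm{tr}\big(\langle(\Theta_s\mathcal D)^m\rangle-\langle(\Theta_s\mathcal D)^m\rangle_0\big).$$

Write $\mathcal D/\rho=\sum_le_l\otimes l$, summed over letters, where $\|e_l\|\le1$. Then (13) and Cauchy's estimate on $|\zeta|=\delta$ prove (a).

Inside the determinant defining $L_s$ we may move the rotation onto $\theta Q$, whose two diagonal blocks become $\theta Q_{11}U_s^*$ and $\theta Q_{22}U_s$. These are martingales. Itô's formula gives

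$$dL=i\,\mathrm{Tr}(Z\,d\mathcal B)+\frac N2\,\mathrm{tr}\big[(\theta JQ\langle\mathring{\mathcal D}\rangle)^2\big]ds,\qquad Z=\mathrm{tr}(\theta JQ\mathring{\mathcal D}), \tag{16}$$

where $\mathring{\mathcal D}$ is formed with $\theta Q$. In particular $d[L,L']=-\langle ZZ'\rangle ds$.

By (11) and (12), $\theta JQ\mathring{\mathcal D}$ is conjugate, by a numerical matrix, to $JS_s^e(\mathcal D[S_s]-\langle\mathcal D[S_s]\rangle_0)$. The subtracted term does not contribute to $Z$, since $\mathrm{tr}\,J(Q\gamma)^m=0$ for all $m$.

Let a hat denote multiplication by $\rho^{1/2}$ on both sides. In $\rho^{-1/2}\mathcal D[S_s]\rho^{-1/2}$, the word $l_1\cdots l_m$ has coefficient $e_{l_1}\hat\Theta_se_{l_2}\cdots\hat\Theta_se_{l_m}$. This has norm at most $C^m$ and vanishes to order $m-1$ in $\zeta$. By (13), $\hat S_s^e=\sigma_s\rho+O(\theta)$, so a factor $\hat S_s^e$ next to a letter at $z_j$ costs at most $C\ell_j$.

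In the drift, the two factors $\hat S_s^e$ flank the longer word. In $\langle ZZ'\rangle$, they precede two distinct letters. Cauchy's estimate now gives (b) and the bound on $q_v$ in (c), with

$$\beta=-[\zeta^k\zeta'^{k'}]\langle ZZ'\rangle_0.$$

It remains to bound $\int\beta$. Let $\mathbf X,\mathbf Y$ be the two blocks of $Q\mathring{\mathcal X}$. For small $\theta$,

$$Z=\sum_{m\ge1}\theta^{2m}\big(\mathrm{tr}(\mathbf{XY})^m-\mathrm{tr}(\mathbf{YX})^m\big).$$

Freeness gives

$$-\langle ZZ'\rangle_0=2\sum_{m\ge1}\theta^{4m}\,\mathrm{tr}\,\mathbf\Gamma^m=2\sum_{i=1}^{kk'}\frac{\theta^4g_i}{1-\theta^4g_i}. \tag{17}$$

Here $\mathbf\Gamma$ is the product of the two matrices whose $((i,j),(i',j'))$ entries are $\langle\mathbf X_{ii'}\mathbf X'_{j'j}\rangle$ and $\langle\mathbf Y_{ii'}\mathbf Y'_{j'j}\rangle$, and the $g_i$ are its eigenvalues.

After multiplication by $\det(1-\theta^4\mathbf\Gamma)$, the equality of the outer members of (17) continues to $|\zeta|,|\zeta'|<2\delta$ and $\theta\le1$. The left side is finite there, so no $g_i$ lies in $[1,\infty)$. Since $ds=2\,d\theta/\theta$, the integral of (17) over an interval is an increment of $-\sum_i\log(1-\theta^4g_i)$.

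This increment is holomorphic in $(\zeta,\zeta')$, and its imaginary part has modulus at most $\pi kk'$. The nonconstant Taylor coefficients of a holomorphic function are determined by the Fourier coefficients of its imaginary part. Hence $|\int\beta|\le2\pi kk'\delta^{-k-k'}$.

The conjugate of $L$ has the same form, with blocks $\mathbf X^*,\mathbf Y^*$ holomorphic in $\bar\zeta$, so the same argument applies to it.

For a variable (15), let $\Phi_s$ be the variable itself, and use (16) with $\Omega=0$ and $Q=\sigma_t$. The integral of (17) is then holomorphic in the spectral parameter $z$ on each half plane, again with bounded imaginary part. This bounds its differences over $|z_i-z_j|\le\eta_j/2$. ∎

The strength of the non-Gaussian terms is measured by

$$\psi=N^{-1}\sum_j\ell_j^2\ \ge\ N^{-1}\ell(v).$$

Since $r_j^2/N=\nu_j/M$ and $ds=2\,d\sigma/\sigma$,

$$\int_{-\infty}^t\psi\,ds\le\frac C{M\varepsilon}. \tag{18}$$

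## 5 A bound on all words

**Lemma 4.** *Let $M\ge4$ and $\varepsilon=M^{-1/2}$. There are a constant $K$ and a stopping time $T$ such that, with $\|x\|=\sum_vK^{-|v|}|x_v|$, for every $p<\infty$,*

$$\mathbb P(T\le0)\le C_pM^{-p},\qquad\sup_{t\le0}\big\|\mathbf 1_{t\le T}\|x(t)\|\big\|_{L^p}\le C_p.$$

*Proof.* **Early times.** Suppose $\sigma_t\le N^{-2}$. Replacing $\mathcal D$ by $\mathcal X$ changes each letter by $O(1/N)$, and so changes $x_v$ by at most $C^{|v|}$. It thus suffices to consider $v=A_1B_1\cdots A_mB_m$, where the $A_i$ and $B_i$ are contractive functions of $A$ and $UBU^*$.

A real function on $U(N)$ with Hilbert–Schmidt Lipschitz constant $\mathcal L$ exceeds its mean by $u$ with probability at most $e^{-Nu^2/12\mathcal L^2}$ [18]. Therefore $\|\mathrm{Tr}\,v-\mathbb E\,\mathrm{Tr}\,v\|_{L^p}\le C_pm$. Invariance of Haar measure gives

$$\sum_{i=1}^m\mathbb E\big[\langle A_1B_1\cdots A_i\rangle\langle B_i\cdots B_m\rangle-\langle A_1\cdots B_i\rangle\langle A_{i+1}\cdots B_m\rangle\big]=0,$$

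and the free trace satisfies the same identity. The last term is $-\mathbb E\langle v\rangle$. Every other factor has, cyclically, fewer than $m$ pairs. So the largest value $d_m$ of $|\mathbb E\langle v\rangle-\langle v\rangle_0|$ obeys

$$d_m\le4\sum_{i<m}d_i+Cm^3/N^2,\qquad d_0=0.$$

This gives $d_m\le C^m/N^2$. Hence $\|x_v(t)\|_{L^p}\le C_pC^{|v|}$ at early times.

**The stopping time.** For all later $t$ we have $\theta\le\min(1,N^2\sigma_s)$. Let $\Psi(s)$ be $\psi+\sqrt{\psi\theta^2/\tau}$, with $\theta$ replaced by this upper bound. Using $\int_0^\infty\tau^{-1/2}(\tau+c)^{-1}d\tau=\pi c^{-1/2}$, we get

$$\int_{-\infty}^0\Psi\,ds\le\frac C{\sqrt{M\varepsilon}}+\frac{C\log N}{\sqrt N}\le CM^{-1/4}.$$

Put

$$y_j=\|\mathcal D(z_j)\|_2^2,\qquad I_t=\int_{-\infty}^t\Psi\,(1+\|x\|)^2ds.$$

Let $T$ be the first time at which $I_t=1$ or some $\kappa_jy_j=20$, and let $T=+\infty$ if there is none.

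Before $T$ we have $\|\mathcal D(z_j)\|\le\sqrt{Ny_j}\le Cr_j/(\varepsilon\nu_j)$. Together with Lemma 1, this shows that all letters have norm at most $C$. In particular $\|x\|\le CN$ if $K$ is large.

**Moments.** For $|v|\ge2$, estimate the two letters defining $\ell(v)$ in $\|\cdot\|_2$, and the others in operator norm. Since $\ell_j\le3\theta\rho_j$, before $T$ we obtain

$$N^{-1}\ell(v)|x_v|\le\min\big(\psi K^{|v|}\|x\|,\ C^{|v|}\theta^2/\tau\big)\le C^{|v|}K^{|v|/2}\,\Psi\,\|x\|^{1/2}. \tag{19}$$

The halving of the exponent of $K$ is what closes the infinite system.

Indeed, in Lemma 3(b) we have $|v|/2+|v'|\le3(k+2)/4$. Terms with $|v|=|v'|=1$ are bounded directly, using $N^{-1}\ell(v)|x_vx_{v'}|\le\psi K^2\|x\|^2$. Since $I\le1$ up to $T$, the integrated drift of $\Phi$ up to $t\wedge T$ is at most $C^kK^{3(k+2)/4}$. By Lemma 3(c) and (19), $[\Phi,\bar\Phi]_{t\wedge T}\le C^kK^{k+1}$.

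The Burkholder–Davis–Gundy inequality gives

$$\|\Phi_{t\wedge T}\|_{L^p}\le C_pC^kK^{3(k+2)/4},$$

with $C$ independent of $K$ and $p$. There are at most $C^k$ words of length $k$. For $K$ large we can therefore multiply by $K^{-k}$ and sum. This proves the moment bound of the lemma. It also gives $\|I_{T\wedge0}\|_{L^p}\le C_pM^{-1/4}$.

**The threshold for $y_j$.** Drop the index $j$. Moving the rotation onto $\sigma$, as in the derivation of (16), gives

$$dy\le d\mathsf n+\sigma^2\big(y^2+2\|\langle\mathcal D\rangle\|\,\|\mathcal D\|\,y\big)dt,$$

where $\mathsf n$ is a martingale with $d[\mathsf n]\le CN^{-2}\sigma^2\|\mathcal D\|^4y\,dt$. Since $\kappa$ decreases, before $T$ we have

$$d(\kappa y)\le\kappa\,d\mathsf n+400\,\sigma^2\kappa^{-1}dt+CN^{-1}\sigma^2\rho^2\|x\|\,dt. \tag{20}$$

The total bracket of the first term is at most $C\int_0^1\varepsilon^4\nu^2\kappa\lambda^{-4}d\tau\le C\varepsilon$, because $\kappa\le\lambda/\varepsilon$. The integral of the last term has $L^p$ norm at most $C_p\varepsilon$.

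Mark the times at which $\kappa=\nu e^{m/800}$, $m\ge1$. Also mark $t=-\infty$, where $\kappa y\le4$. From the last mark to any later time, the middle term of (20) contributes at most $1$.

At a finite mark $\lambda\ge c\kappa$. Since $y/\rho^2$ is a sum of normalized traces of words of length two, Lemma 1 gives there

$$\kappa y\le8+C\|x\|\,\frac{\nu}{M\kappa}.$$

The ratios $\nu/\kappa$ at the marks form a geometric series. Thus $\sup_{t\le T\wedge0}\kappa y$ is at most $9$ plus a random variable of $L^p$ norm at most $C_pM^{-1/4}$.

Markov's inequality, applied to this variable and to $I_{T\wedge0}$, bounds $\mathbb P(T\le0)$. ∎

By Lemma 3, (18) and the Burkholder–Davis–Gundy inequality, it follows that $\|\Phi_{t\wedge T}\|_{L^p}\le C_{k,p}$ for every $t$ and every variable, including those in (15).

## 6 Deterministic plus random

We now prove Theorem 1.

**Moments of $\xi$.** Apply Lemma 4 to the points $z,\bar z$. By (8), $\eta|\xi(z)|\le CM^{1/2}\|x(0)\|$. Hence

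$$\mathbb P\big(\eta|\xi(z)|>M(z)\big)\le C_pM(z)^{-p}. \tag{21}$$

Let $z$ be in the upper half plane, and let $z_y=\mathrm{Re}\,z+iy$ with $y\ge\eta$. Both $M(z_y)$ and its random counterpart $y|\mathrm{Im}\,\mathrm{Tr}(z_y-H)^{-1}|$ increase with $y$, and their sum bounds $y^2|\xi'(z_y)|$. Integrating from $\eta$ to $y$,

$$\eta|\xi(z)|\le2y|\xi(z_y)|+2M(z_y). \tag{22}$$

As $y$ grows, $M(z_y)$ takes every value $u\in[M(z),N)$. So (21) gives $\mathbb P(\eta|\xi(z)|>4u)\le C_pu^{-p}$ for these $u$. Also $\eta|\xi|\le2N$. It follows that

$$\|\eta\,\xi(z)\|_{L^p}\le C_p(1+M(z)).$$

This suffices when $M(z)\le24$. Otherwise let $|z'-z|=\eta/2$. Harnack's inequality gives $M(z)/6\le M(\cdot)\le6M(z)$ on the disc bounded by this circle. The variable $\int_z^{z'}\xi$ has bounded moments on $\{T>0\}$. Its $L^p$ norms on the whole space are $O(M)$, and $\mathbb P(T\le0)$ decays faster than any power of $M$. So its moments are bounded. Cauchy's formula in $z'$ gives $\|\eta\,\xi(z)\|_{L^p}\le C_p$.

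**The expansion.** Let $\mathcal P$ be a monomial in the variables at time $t$. Let $\Phi^i$ be the processes of its factors, and $\beta_{ij}$ their deterministic brackets. Form

$$\Pi_s=\sum_{\text{partial pairings}}\ \prod_{\{i,j\}\text{ paired}}\int_s^t\beta_{ij}\ \prod_{i\text{ unpaired}}\Phi^i_s.$$

Then $\Pi_t=\mathcal P$, and $\Pi_{-\infty}$ is a number, which we call $\mathcal G_t\mathcal P$.

In Itô's formula for $\Pi$ the terms $\beta_{ij}\,ds$ cancel. By Lemma 3, the remaining drift is $N^{-1}\mathcal K_{t,s}\mathcal P$, where $\mathcal K_{t,s}\mathcal P$ is a polynomial in the variables at time $s$. Its degree and word lengths are bounded in terms of those of $\mathcal P$.

Extend $\mathcal G$ and $\mathcal K$ linearly, and let $|\mathcal P|$ be the sum of the moduli of the coefficients. With constants depending on degree and lengths,

$$|\mathcal G_t\mathcal P|\le C|\mathcal P|,\qquad N^{-1}|\mathcal K_{t,s}\mathcal P|\le C\psi\,|\mathcal P|. \tag{23}$$

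Take $\varepsilon=M^{-1/2}$. Optional stopping and Section 5 give, for every $p$,

$$\mathbb E[\mathbf 1_{t\le T}\mathcal P]=\mathcal G_t\mathcal P+\frac1N\int_{-\infty}^t\mathbb E[\mathbf 1_{s\le T}\,\mathcal K_{t,s}\mathcal P]\,ds+O(M^{-p}|\mathcal P|). \tag{24}$$

Start from $t=0$ and $\mathcal P=\prod_{i=1}^n\int_{z_i}^{z_i'}\xi$, where $|z_i'-z_i|=\eta_i/2$. This is a monomial in the variables (15), so $|\mathcal P|=1$ for every $\varepsilon$. Iterating (24) $2m$ times produces the terms $N^{-l}c_l$, $l<2m$, where

$$c_l=\int_{s_l<\dots<s_1<0}\mathcal G_{s_l}\mathcal K_{s_{l-1},s_l}\cdots\mathcal K_{0,s_1}\mathcal P\ ds_1\cdots ds_l,\qquad c_0=\mathcal G_0\mathcal P.$$

By (18) and (23), the remainder is $O((M\varepsilon)^{-2m})=O(M^{-m})$.

The numbers $c_l$ depend neither on $N$ nor on $\varepsilon$. We may therefore estimate them with $\varepsilon=1$, obtaining $N^{-l}|c_l|\le CM^{-l}$. The moment bound on $\xi$ lets us remove the indicator. Cauchy's formula in each $z_i'$ then gives, with new coefficients $c_l(z_1,\dots,z_n)$,

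$$\Big|\mathbb E\prod_i\xi(z_i)-\sum_{l<m}\frac{c_l}{N^l}\Big|\le\frac{CM^{-m}}{\prod_i\eta_i},\qquad\frac{|c_l|}{N^l}\le\frac{CM^{-l}}{\prod_i\eta_i}. \tag{25}$$

So far we have needed $M\ge24$. Replacing $A,B$ by $A\otimes1_d$, $B\otimes1_d$ multiplies $N$ and $M$ by $d$ and leaves $c_l$ unchanged. So the second bound holds for all $M$. The first then holds for $M\le24$ by the moment bound. Cumulants are polynomials in moments, so they too have expansions of the form (25).

**The coefficients.** Let $d\to\infty$, and put $R=\|A\|+\|B\|$. The cumulants are holomorphic on $(\mathbb C\setminus[-R,R])^n$. Suppose that their coefficients of order less than $m$ extend holomorphically to this domain.

On bounded sets $M(z)\ge cN\eta^2$. Hence $N^m$ times the $m$-th remainder is locally bounded by $C\prod_i\eta_i^{-1-2m}$, uniformly in $d$. The sub-mean inequality for the logarithm of its modulus turns this into a locally uniform bound, valid also across the real axis outside $[-R,R]$. By Vitali's theorem it converges locally uniformly to an extension of the $m$-th coefficient.

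We may therefore compare Laurent coefficients with (3). The nonzero coefficients are the $W_{g,n}$, and (4) follows. Taking $l=0$ and $n=2$, and integrating (17), also recovers (2). ∎

## 7 General $V$

We turn to Theorem 2. Put $\xi_A(\omega)=\mathrm{Tr}(\omega-A)^{-1}-NG_A(\omega)$, and define $\xi_B$ likewise. Distances in each half plane are hyperbolic, with metric $|d\omega|/|\mathrm{Im}\,\omega|$.

**One matrix.** The eigenvalues of a one-matrix ensemble are determinantal. The kernel is the projection $\mathsf P$ onto polynomials of degree less than $N$ in $L^2(e^{-NV})$. For bounded real $\phi$,

$$\mathrm{Var}\,\mathrm{Tr}\,\phi(A)=\|(1-\mathsf P)\phi\,\mathsf P\|_{HS}^2.$$

The operator $(1-\mathsf P)(\omega-x)^{-1}\mathsf P$ has rank at most one. So the real and imaginary parts of $\xi_A(\omega)$ have variance at most $|\mathrm{Im}\,\omega|^{-2}$.

Exponential tilting by either part only changes $V$. The same bound thus holds for the second derivative of the logarithmic Laplace transform everywhere, and $|\mathrm{Im}\,\omega|\,\xi_A(\omega)$ is uniformly sub-Gaussian.

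Let $\Xi$ be one plus the supremum of $|\mathrm{Im}\,\omega|\,|\xi_D(\omega)|$ over $D=A,B$ and over $\omega$ within distance $4$ of $\omega_D(z)$ or $\omega_D(w)$. Cauchy's formula gives $\|\Xi\|_{L^p}\le C_p$.

**Stability of subordination.** For complex $|\zeta|<cM/\Xi$, with $c$ a small absolute constant, put $G_D^\zeta=G_D+\zeta\xi_D/N$. This is the Green's function of a complex measure $\mu_D^\zeta$, which is the empirical measure when $\zeta=1$. On the discs about $\omega_A(z)$ and $\omega_B(z)$, Harnack's inequality gives

$$|1/G_A^\zeta-1/G_A|\le Cc\,\nu b,\qquad|1/G_B^\zeta-1/G_B|\le Cc\,\nu a.$$

Let $z'$ be within distance $1$ of $z$. By (1), the maps $\omega\mapsto z'+1/G_D(\omega)-\omega$ exchange $\omega_A(z')$ and $\omega_B(z')$. Since $1/G_D(\omega)-\omega$ preserves the closed half plane, the Schwarz–Pick lemma shows that they contract discs of radius $2$ about these points. The factors are at most $1-c_0\eta/b$ and $1-c_0\eta/a$, and their product is at most $1-c_0\nu/2$.

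Passing to $G_D^\zeta$ moves each image by a distance at most $Cc\nu$. For small $c$, the perturbed composition therefore maps the disc of radius $1$ strictly into itself. Its unique fixed point gives a solution $\omega_A^\zeta,\omega_B^\zeta,G^\zeta$ of (1), holomorphic in $(\zeta,z')$, with $|G^\zeta-G|\le C|\mathrm{Im}\,G|$. At $\zeta=1$ it is the solution for the empirical measures, again by Schwarz–Pick. The same construction applies near $w$.

Differentiating (1) gives $N\partial_\zeta G^\zeta|_{\zeta=0}=\omega_A'\xi_A+\omega_B'\xi_B$. Take $w=z$ for the moment. On the event $\Xi\le cM/2$, Cauchy's estimate in $\zeta$ yields

$$\eta\,\big|N(G^1-G)-\omega_A'\xi_A(\omega_A)-\omega_B'\xi_B(\omega_B)\big|\le C\,\Xi^2/M. \tag{26}$$

Also $\eta|\omega_D'\xi_D(\omega_D)|\le\Xi$. In particular the empirical value of $M(z)$ differs from $M(z)$ by $O(\Xi)$.

**Stability of the covariance.** Form the scalar functions $X_i,Y_i$ of Section 2 from the perturbed solution, at a point $z'$ near $z$ ($i=1$) and a point $w'$ near $w$ ($i=2$). Their parameters are comparable to the unperturbed ones, and the algebraic identity (7) still holds. Since $\int X_i\,d\mu_A^\zeta=0$, we have $|\int X_i\,d\mu_A|\le Cr_i|\zeta|\Xi/N$. Hence

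$$\int|X_i|^2d\mu_A\le1-\eta_i/b_i+Cc\,\nu_i.$$

The divided difference of $\xi_A$ at the two subordination points is at most $C\Xi/(a_1a_2)$. This follows from Cauchy's estimate if their Euclidean distance is less than $\max(a_1,a_2)/4$, and directly otherwise. Partial fractions then give

$$\Big|\int X_1X_2\,d(\mu_A^\zeta-\mu_A)\Big|\le Cr_1r_2|\zeta|\Xi/N\le Cc\sqrt{\nu_1\nu_2}.$$

The same bounds hold for $Y$, with $a$ and $b$ exchanged. Since $\eta_i/a_i+\eta_i/b_i\ge\nu_i$, for small $c$ the moduli of $\int X_1X_2\,d\mu_A^\zeta$ and $\int Y_1Y_2\,d\mu_B^\zeta$ add up to less than $2$. Their product $\Gamma^\zeta$ thus has modulus less than $1$.

So $\log(1-\Gamma^\zeta)$ is holomorphic in $(\zeta,z',w')$, with bounded imaginary part. On the event $\Xi\le cM/2$, Cauchy's estimate gives

$$|\mathrm{Im}\,z\ \mathrm{Im}\,w|\,\big|W_{0,2}^{\zeta=1}-W_{0,2}\big|\le C\,\Xi/M. \tag{27}$$

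For the same reason, $|\mathrm{Im}\,z\ \mathrm{Im}\,w|\,|W_{0,2}|\le C$ always.

**Averaging.** By (26), the function $N(G^1-G)$ satisfies the tail bound (21). The argument using (22) applies to any difference of Green's functions, and gives $\|\eta N(G^1-G)\|_{L^p}\le C_p(1+M(z))$. Events on which $\Xi$ exceeds a fixed multiple of $M$ have probability $O(M^{-p})$. Together with (26), this improves the last bound to $C_p$.

Now apply Theorem 1 conditionally on $A,B$, using its moment bound on the exceptional events. By the case $(g,n)=(1,1)$ and (26),

$$\eta\,\Big\|\mathbb E[\mathrm{Tr}(z-H)^{-1}\mid A,B]-NG-\sum_D\omega_D'\xi_D(\omega_D)\Big\|_{L^2}\le\frac{C}{1+M(z)}.$$

This proves the claim about $W_1$, since $\mathbb E\,\xi_D=0$.

By the case $(g,n)=(1,2)$ and (27), the mean of the conditional covariance is $W_{0,2}$, up to the error in (5). By independence of $A$ and $B$, the covariance of the conditional means is the sum in (5), up to the same error. Adding the two proves Theorem 2. ∎

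## 8 Conclusion

For a sum of two unitarily rotated matrices with fixed spectra, the parameter of the topological expansion is the local number of levels $M$.

For $n=2$ the powers of $M$ in (4) cannot be improved. Indeed

$$\mathrm{Var}\,\mathrm{Tr}H^2=4\,\mathrm{Var}(\mu_A)\,\mathrm{Var}(\mu_B)\,\frac{N^2}{N^2-1}.$$

So no $W_{g,2}$ vanishes identically when $A$ and $B$ are not scalar, while $M$ is proportional to $N$ at fixed points and fixed spectral distributions.

Smooth statistics are also covered at leading order. Let $\phi\in C_c^2$, and let $A,B,x_0,\eta_0$ be deterministic and vary so that $M(x_0+i\eta_0)\to\infty$. The Helffer–Sjöstrand formula writes $\mathrm{Tr}\,\phi((H-x_0)/\eta_0)$, minus its free prediction, as an integral of $\eta_0\xi(x_0+\eta_0u)$ against a compactly supported kernel of size $O(|\mathrm{Im}\,u|)$. By Theorem 1, Harnack's inequality and dominated convergence, its mean and its cumulants of order at least three tend to zero. Its variance differs by $o(1)$ from the one given by (2). In the unitary case this includes the edge scales left open in [11].

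We have not treated orthogonal rotations. For general potentials we have treated only the one- and two-point functions, and we do not claim that the power of $M$ in (5) is optimal.

## References

1. E. Brézin and A. Zee, *Universal relation between Green's functions in random matrix theory*, Nucl. Phys. B 453 (1995) 531.
2. S. Belinschi and H. Bercovici, J. Anal. Math. 101 (2007) 357, Theorem 4.1. The result goes back to Voiculescu and Biane.
3. B. Collins, J. Mingo, P. Śniady and R. Speicher, Doc. Math. 12 (2007) 1.
4. L. Pastur and M. Shcherbina, *Eigenvalue Distribution of Large Random Matrices* (AMS, 2011), Theorem 10.2.6, after work of Pastur and Vasilchuk.
5. B. Collins, Int. Math. Res. Not. (2003) 953.
6. G. Borot, S. Charbonnier, E. Garcia-Failde, F. Leid and S. Shadrin, arXiv:2112.12184.
7. A. Guionnet and J. Novak, J. Funct. Anal. 268 (2015) 2851.
8. F. Parraud, arXiv:2302.02943.
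9. B. Collins and M. Nagatsu, arXiv:2602.04614.
10. Z. Bao, L. Erdős and K. Schnelli, arXiv:1509.07080 and arXiv:1708.01597.
11. Z. Bao, K. Schnelli and Y. Xu, arXiv:2001.07661.
12. U. Haagerup, Fields Inst. Commun. 12 (1997) 127.
13. F. Lehner, Amer. J. Math. 121 (1999) 453.
14. D. Voiculescu, Adv. Math. 146 (1999) 101.
15. J. Huang and B. Landon, Probab. Theory Relat. Fields 175 (2019) 209; A. Adhikari and B. Landon, arXiv:2202.06714.
16. G. Cipolloni, L. Erdős and D. Schröder, *Mesoscopic central limit theorem for non-Hermitian random matrices*, Probab. Theory Relat. Fields 188 (2024).
17. J. Breuer and M. Duits, arXiv:1301.2061 and arXiv:1411.5205.
18. E. Meckes and M. Meckes, *Spectral measures of powers of random matrices*, Electron. Commun. Probab. 18 (2013), Corollary 17.
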